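\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\/}{\hspace*{\fill}$\Box$\vskip 0.1in}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{{\cal V}}
\newcommand{\A}{{\cal A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\baselineskip = 16 pt
\leftline{\Large\bf The information bottleneck in}
\leftline{\Large\bf high dimensional learning}
\bigskip
\bigskip\bigskip\hrule\bigskip\bigskip

A learner compresses its data $X$ and tries to keep what the data say about
the unknown rule $Y$. The best possible tradeoff is an information
bottleneck. We solve this bottleneck, to leading order in the dimension $d$
of the rule, for two large classes of problems that are defined only by
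their symmetry. In the first, the problem is invariant under rotations and
the data carry $O(d)$ nats about the rule. Then, however nonlinear the
model, a bounded number of vectors blurred by Gaussian noise is an optimal
summary. The vectors solve a matrix equation, and iterating that equation
always leads to the global optimum. In the second, the rule is a discrete
string and the problem is invariant under permutations. Then an optimal
summary is a soft clustering of the $d$ coordinates. When the rule is a
single direction and posterior samples have overlap $q$, the information
curve is universal: $rd$ nats about the data buy
$-\frac d2\log(1-q+qe^{-2r})$ nats about the rule. For the perceptron this
shows that a computable part of the relevant information cannot pass through
any bottleneck of size $O(d)$.

\vfill\newpage

\section{Introduction}

To learn is to forget most of what one has seen. A set of examples contains
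some information about the rule that produced them, and a great deal more
about accidents of sampling. Tishby, Pereira and Bialek \cite{TPB} proposed a
variational principle for separating two such kinds of information: find a
representation $T$ of the signal $X$ that has small mutual information with
$X$ and large mutual information with a relevance variable $Y$. Learning was
among the problems that the principle was meant to contain, and they pointed
to models with sufficient statistics, where nearly all the relevant
information survives compression. The amount of relevant information in a
data set was then studied in its own right \cite{BNT}. Here we ask how much
of it can be extracted, at what cost, and in what form.

The self consistent equations of \cite{TPB} give only a formal answer. The
variational problem is not convex, and is NP-hard in general \cite{BV}. Most
known solutions are of two types. If the signal consists of independent
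copies of a small problem, the bottleneck reduces to that problem
\cite{WW,AK}. If $X$ and $Y$ are jointly Gaussian, the solution is a noisy
linear projection \cite{CGTW}. Ngampruetikorn and Schwab \cite{NS} used the
second result to treat linear regression with a fixed design. In their
setting the inputs are known in advance and only the responses are
compressed; classification was left for future work.

A real learner has to pay for the inputs too, and this changes the problem.
Consider a perceptron with $d$ weights and a comparable number of random
examples. The data consist of about $d^2$ numbers, and the posterior is
uniform on a random spherical polytope. Nothing here is a product of small
problems, and the posterior is not Gaussian. Statistical mechanics gives the
total relevant information $I(X;Y)$ \cite{GT,OH,BKMMZ}, but not the part that
a short summary can hold. Work on memorization \cite{BBFST,FKL} and on
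regression with limited memory \cite{SSV,OAI} bounds quantities of this kind
in particular models, up to constant or logarithmic factors. To our knowledge
the tradeoff itself has not been determined even for the perceptron.

We show that symmetry is enough to determine it. In a symmetric problem the
posterior has a shape and a random orientation. The orientation is a
$d\times d$ rotation or permutation matrix, and for a summary of $O(d)$ nats
its rows might as well be independent. The bottleneck then becomes $d$ copies
of a problem about one row. For rotations the row is Gaussian, and the
reduced problem can be solved completely. For permutations the row is a
random coordinate, and the reduced problem is a form of distributional
clustering. Neither reduction uses the form of the likelihood, and neither
assumes that the posterior is unimodal or that overlaps concentrate. They are
stated as Theorems \ref{main} and \ref{perm}, and the universal curve as
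Theorem \ref{curve}.

\section{Relevant summaries of a data set}

Let $Y$ be the unknown rule, $X$ the data, and $\mu_X$ the posterior law of
$Y$. A summary is any random variable $T$ with $T\leftarrow X\leftarrow Y$ a
Markov chain. For a fixed $\beta\ge1$ the value of the bottleneck is
\begin{equation}
V_\beta(X;Y)=\sup_T\,\left[\beta I(T;Y)-I(T;X)\right].
\end{equation}
All spaces are standard Borel and all logarithms are natural. We write
$D(\rho)$ for the relative entropy of a law, or of a random variable with
that law, with respect to the uniform measure if the space is compact and the
standard Gaussian measure if it is Euclidean. Matrix norms $\|\cdot\|$ are
Frobenius norms. We often use the Gibbs inequality
\begin{equation}\label{gibbs}
\textstyle\int f\,d\rho\le D(\rho)+\log\E e^{f},
\end{equation}
where the last expectation is under the reference measure.

\subsection{Learning problems with a symmetry}

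Let a compact group act on the space of rules. We call the problem
{\em invariant} if $g\mu_X$ has the same law as $\mu_X$ for every group
element $g$. This holds whenever the group also acts on the data and
$(gX,gY)$ is distributed as $(X,Y)$.

Our first case is the rotation group $SO(d)$, acting on the frames
\[
\V=\{u\in\R^{d\times p}: u\T u=I_p\},
\]
with $p$ fixed and $d$ large. The typical example has $N=O(d)$ independent
standard Gaussian inputs $x_i$, each with a label that depends on $Y\T x_i$
through an arbitrary, possibly noisy, function. This covers the perceptron
and any network whose first layer has $p$ orthonormal weight vectors. We
shall need one assumption:
\begin{equation}\label{UI}
\mbox{the variables } D(\mu_X)/d \mbox{ are uniformly integrable as }
d\to\infty .
\end{equation}
Since $\E D(\mu_X)=I(X;Y)$, it says that the data carry a bounded amount of
information per parameter. It is automatic when the labels take a fixed
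finite number $n_0$ of values. Indeed the posterior density is then at most
$1/P(\mbox{labels}\,|\,\mbox{inputs})$, and the logarithm of this exceeds
$N\log n_0+t$ with probability at most $e^{-t}$.

Our second case is the group of permutations, acting on strings in $\A^d$ for
a fixed finite alphabet $\A$. Examples are networks with discrete weights and
exchangeable inputs, group testing with random pools, and community detection
in the stochastic block model. Here no further assumption is needed.

\subsection{Reduction to a single orbit}

Fix a law $\mu$ on the space of rules. Let $g$ be uniform on the group and
let $u\sim\mu$ be independent of $g$. The {\em orbit problem} has signal $g$
and relevance variable $gu$. Its value is $v_\beta(\mu)=V_\beta(g;gu)$.

\begin{lemma}\label{orbit}
If the problem is invariant and the group has $n$ orbits in the space of
rules, then $V_\beta(X;Y)\le\E\,v_\beta(\mu_X)+\beta\log n$.
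\end{lemma}

\begin{proof}
A summary can be redrawn from its conditional law given $\mu_X$. This
preserves $I(T;Y)$ and does not increase $I(T;X)$, so $V_\beta$ depends only
on the law of $\mu_X$. Let $M$ have this law, let $g$ be uniform and
independent of $M$, and draw $u\sim M$. The posterior of $gu$ given $(M,g)$
is $gM$, which has the law of $\mu_X$. We may therefore take $X=(M,g)$ and
$Y=gu$. Now $I(T;X)\ge I(T;g|M)$ and $I(T;Y)\le I(M;Y)+I(T;Y|M)$. Given its
orbit, $Y$ is independent of $M$, so $I(M;Y)\le\log n$.
\end{proof}

\section{Relevance under rotations:\\ Gaussian summaries}

\subsection{A variational principle for matrices}

Replace one row of the rotation by a standard Gaussian vector $\xi\in\R^d$. A
Gaussian summary that leaves $\xi$ with conditional covariance $\Sigma$ costs
$-\frac12\log\det\Sigma$. It carries $-\frac12\log\det(u\T\Sigma u)$ nats
about $u\T\xi$. For a law $\mu$ on $\V$ this suggests the functional
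\begin{equation}
\varphi(\Sigma)=\log\det\Sigma-\beta\int\log\det\Sigma_u\,d\mu(u),
\qquad \Sigma_u=u\T\Sigma u,
\end{equation}
and the value
\begin{equation}
\Phi_\beta(\mu)=\sup_{0\prec\Sigma\preceq I}\varphi(\Sigma).
\end{equation}
We shall prove that $V_\beta$ is asymptotically
$\frac d2\E\,\Phi_\beta(\mu_X)$. The first step relates information to
distance from a subspace. For an orthogonal projector $P$, put
\[
\ell_P(u)=-\log\det\left[u\T(I-P)u\right]\ge0 .
\]

\begin{lemma}\label{subspace}
If $P$ has rank $k$, with $1\le k<d-p$, then every law $\mu$ on $\V$
satisfies
\[
\frac{d-k-p}{2}\int\ell_P\,d\mu\le D(\mu)+\frac{kp}{2}\log 4d .
\]
\end{lemma}

\begin{proof}
For a uniform frame, $e^{-\ell_P}$ has Wilks' distribution. It is a product
of independent ${\rm Beta}(x_i,k/2)$ variables with $x_i=(d-k-i+1)/2$, for
$1\le i\le p$ \cite[Section 8.4]{And}. Writing $x_i'=(p-i+1)/2$, we get
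\[
\E\, e^{(d-k-p)\ell_P/2}
=\prod_{i=1}^p\frac{\Gamma(x_i')}{\Gamma(x_i'+k/2)}\,
\frac{\Gamma(x_i+k/2)}{\Gamma(x_i)} .
\]
Since $-2\le(\log\Gamma)'(x)\le\log x$ for $x\ge1/2$, each factor is at most
$(e^2d/2)^{k/2}\le(4d)^{k/2}$. Now apply Eq. (\ref{gibbs}).
\end{proof}

In particular, once $d$ is large in terms of $p$,
\begin{equation}\label{bdef}
\int\ell_P\,d\mu\le b(\mu)\equiv 1+3D(\mu)/d
\qquad\mbox{whenever } \operatorname{rank}P\le\sqrt d .
\end{equation}

\subsection{The matrix equation and its iteration}

Define
\[
\Xi(\Sigma)=\beta\int u\,\Sigma_u^{-1}u\T d\mu(u),\qquad
v_u=\Sigma^{1/2}u\,\Sigma_u^{-1/2}\in\V .
\]
For a symmetric matrix $\Xi$, let $\max(I,\Xi)$ be the matrix obtained by
raising to $1$ every eigenvalue below $1$.

\begin{theorem}\label{matrix}
Let $D(\mu)<\infty$, and let $d$ be large in terms of $p$ and $\beta$. Then
$\varphi$ attains its maximum, $0\le\Phi_\beta(\mu)\le\beta b(\mu)$, and
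\begin{equation}\label{detbound}
\varphi(\Sigma)\ge0\quad\mbox{implies}\quad
-\log\det\Sigma\le2\beta b(\mu).
\end{equation}
The maximizers are exactly the solutions of
\begin{equation}\label{selfcon}
\Sigma^{-1}=\max\left(I,\Xi(\Sigma)\right).
\end{equation}
Every solution satisfies $\operatorname{rank}(I-\Sigma)\le\beta p$ and
\begin{equation}\label{kkt}
\beta\int v_uv_u\T d\mu\preceq I,\qquad
\tr(\Sigma^{-1}-I)=\beta\int\tr(\Sigma_u^{-1}-I_p)\,d\mu .
\end{equation}
Along the iteration $\Sigma^{(t+1)}=\max(I,\Xi(\Sigma^{(t)}))^{-1}$, started
at $I$, the value of $\varphi$ increases to $\Phi_\beta(\mu)$.
\end{theorem}

\begin{proof}
Let $\ell=-\log\det\Sigma$ and $k=\lfloor\sqrt d\rfloor\ge2\beta p$. Let $P$
project on the eigenvectors of the $k$ smallest eigenvalues of $\Sigma$. Then
$\Sigma\succeq e^{-\ell/k}(I-P)$, so by Eq. (\ref{bdef})
\[
\varphi(\Sigma)\le-\ell+\beta p\ell/k+\beta b(\mu)\le\beta b(\mu)-\ell/2 .
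\]
As $\varphi(I)=0$, this gives the stated bounds. It also shows that
$\{\varphi\ge0\}$ is compact, so the maximum is attained.

Write $\Xi=\Xi(\Sigma)$. By concavity of $\log\det$,
\begin{equation}\label{minor}
\varphi(\Sigma')-\varphi(\Sigma)\ge
\log\det\Sigma'-\log\det\Sigma-\tr\Xi(\Sigma'-\Sigma).
\end{equation}
The right side is strictly concave in $\Sigma'$. At
$\Sigma^+=\max(I,\Xi)^{-1}$ its gradient is the positive part
$\Theta=(I-\Xi)_+$, and $\Theta(I-\Sigma^+)=0$. Hence $\Sigma^+$ is its
unique maximizer subject to $\Sigma'\preceq I$. A step of the iteration
therefore increases $\varphi$ strictly unless Eq. (\ref{selfcon}) holds, so
every maximizer solves that equation. Every limit point of the iteration
solves it too, because the gain guaranteed by Eq. (\ref{minor}) is continuous
in $\Sigma$ and tends to zero along the iteration.

Now let $\Sigma$ be any solution. Then
$\beta\int v_uv_u\T d\mu=\Sigma^{1/2}\Xi\Sigma^{1/2}=\min(I,\Xi)$. This
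matrix has trace $\beta p$ and is the identity on the range of $I-\Sigma$,
which bounds the rank. Also $\Theta=\Sigma^{-1}-\Xi$, and
$\tr\Theta(I-\Sigma)=0$ is the trace identity in Eq. (\ref{kkt}).

It remains to show that $\Sigma$ is a maximizer. For a competitor $\Sigma'$,
put $A=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Jensen's inequality, in an
eigenbasis of $v_u\T Av_u$, gives
$\log\det(v_u\T Av_u)\ge\tr v_u\T(\log A)v_u$. Since $\log A\preceq A-I$,
\begin{align*}
\varphi(\Sigma')-\varphi(\Sigma)
&=\tr\log A-\beta\int\log\det(v_u\T Av_u)\,d\mu\\
&\le\tr\left[\Sigma^{1/2}\Theta\Sigma^{1/2}\log A\right]
\le\tr\Theta(\Sigma'-\Sigma)\le\tr\Theta(I-\Sigma)=0 .
\end{align*}
\end{proof}

The functional $\varphi$ is a constrained form of the one that gives the best
constant in the Brascamp--Lieb inequalities \cite{Lieb}, and the iteration is
a constrained form of Tyler's iteration for a scatter matrix \cite{Tyler}.
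The work lies in showing that they govern the bottleneck.

\subsection{Entropy on the rotation group}

Let $\nu$ be the law of a random rotation $O$, and let $\nu_u$ be the law of
$Ou$. We must compare $\int D(\nu_u)d\mu$ with $D(\nu)$. Inequalities of this
type have been proved by heat flow on the sphere \cite{CLL} and on $SO(d)$
\cite{BCLM}. They lose a factor of two against their Gaussian counterparts,
and they have no additive term, so they do not give the value we need. We use
the heat flow only for a very short time, to remove fine detail, and then
pass to a Gaussian matrix.

Give $SO(d)$ the bi-invariant metric $\langle A,A'\rangle=\frac12\tr A\T A'$,
with norm $|A|$, and give $\V$ the quotient metric. Each map $O\mapsto Ou$ is
then a Riemannian submersion that intertwines the two heat semigroups, both
written $P_t=e^{t\Delta}$, and $\V$ has nonnegative curvature. We write $J$
for Fisher information, so that
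$D(\rho)-D(P_\tau\rho)=\int_0^\tau J(P_t\rho)\,dt$ when $D(\rho)<\infty$.

In the next two lemmas $\tau=d^{-3/2}$, $b(\mu)\le B$ and $D(\nu)<\infty$.
The constants $C$ depend only on $p,\beta,B$, and $d$ is large in terms of
these. The first lemma says that fine detail about $Ou$ is expensive.

\begin{lemma}\label{fine}
\[
\int\left[D(\nu_u)-D(P_\tau\nu_u)\right]d\mu(u)
\le\frac{C}{\log d}\,D(\nu)+Cd^{7/12}.
\]
\end{lemma}

\begin{proof}
Let $f$ be a smooth positive density on $SO(d)$, and let $\E$ denote
expectation under $f$. Let $f_u$ be the density of $Ou$. We represent the
gradient of a function $F$ by the antisymmetric matrix $\nabla F(O)$ with
$\frac{d}{ds}F(Oe^{sA})|_{s=0}=\langle\nabla F,A\rangle$, and put
$\Omega=\nabla\log f$. We claim that for every $w\in\R^{d\times p}$ with
$w\T u=I_p$,
\begin{equation}\label{score}
J(f_u)^{1/2}\le\|w\|\left(3\,(\E\|\Omega w\|^2)^{1/2}+d\right).
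\end{equation}

Choose a basis in which $u=\binom{I_p}{0}$, so that $w=\binom{I_p}{y}$. The
function $F(O)=\log f_u(Ou)$ is unchanged when $O$ is multiplied on the right
by $\operatorname{diag}(I_p,h)$, with $h\in SO(d-p)$. Hence
\[
\nabla F=\begin{pmatrix}a&-z\T\\ z&0\end{pmatrix},
\]
and this multiplication fixes $a$ and sends $z$ to $h\T z$. The function
$\Delta F$ has the same invariance as $F$, and $e^F$ is the average of $f$
over $h$. Integrating by parts twice therefore gives
\[
\E\langle\Omega,\nabla F\rangle=-\E\Delta F=\E|\nabla F|^2=J(f_u).
\]

Let $A_1$ be the antisymmetric matrix whose lower right block is
$zy\T-yz\T-yay\T$ and whose other blocks vanish. Multiplying out,
\[
\nabla F+A_1=vw\T-wv\T,\qquad v=\binom{a}{z}-\tfrac12wa .
\]
Since $\|w\|\ge1$ we have $\|v\|\le3\|w\|\,|\nabla F|$, and so
\[
\langle\Omega,\nabla F+A_1\rangle=\tr v\T\Omega w
\le3\|w\|\,|\nabla F|\,\|\Omega w\| .
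\]
For $p<i<j$, let $L_{ij}$ be the derivative in the direction
$e_ie_j\T-e_je_i\T$. Index the rows of $z$ and $y$ by $p+1,\dots,d$. The
transformation rule above gives $L_{ij}a=0$, $L_{ij}z_i=-z_j$ and
$L_{ij}z_j=z_i$. Thus $L_{ij}(A_1)_{ij}=-z_i\cdot y_i-z_j\cdot y_j$, and
integration by parts yields
\[
\E\langle\Omega,A_1\rangle=-\sum_{p<i<j}\E\,L_{ij}(A_1)_{ij}
=(d-p-1)\,\E\tr z\T y .
\]
Subtract this from $\E\langle\Omega,\nabla F+A_1\rangle$, and use
$\|z\|\le|\nabla F|$, $\|y\|\le\|w\|$ and the Cauchy--Schwarz inequality.
This proves Eq. (\ref{score}).

Now let $P$ project on the top $k=\lfloor\sqrt d\rfloor$ eigenvectors of
$\int uu\T d\mu$, and put $\bar u=(I-P)u$. That matrix has trace $p$, so
$\int\bar u\bar u\T d\mu\preceq(p/k)I$. Let $c=d^{-1/12}$, and call $u$ good
if $\bar u\T\bar u\succeq cI_p$. For good $u$ take
$w=\bar u(\bar u\T\bar u)^{-1}$. Then $\|w\|^2\le p/c$ and
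$\|\Omega w\|\le\|\Omega\bar u\|/c$. Since $\E\|\Omega\|^2=2J(f)$,
Eq. (\ref{score}) gives
\[
\int_{\rm good}J(f_u)\,d\mu\le\frac{36p^2}{kc^3}\,J(f)+\frac{2pd^2}{c}.
\]
Apply this to the density of $P_t\nu$ and integrate over $0<t<\tau$. The good
frames contribute at most $Cd^{-1/4}D(\nu)+Cd^{7/12}$ to the left side of the
lemma.

Every other frame has $\ell_P(u)\ge\log(1/c)$. By Eq. (\ref{bdef}) these
frames have total mass at most $12B/\log d$, and each has
$D(\nu_u)\le D(\nu)$.
\end{proof}

The second lemma says that what remains obeys the Gaussian bound.

\begin{lemma}\label{coarse}
\[
\beta\int D(P_\tau\nu_u)\,d\mu(u)\le
(1+Cd^{-1/6})\,D(\nu)+\frac d2\,\Phi_\beta(\mu)+Cd^{5/6}.
\]
\end{lemma}

\begin{proof}
We use two known facts. The first holds on a compact connected manifold of
nonnegative Ricci curvature, with $W_2$ the quadratic transport distance:
\begin{equation}\label{evi}
D(P_\tau\rho)\le D(\rho')+\frac{W_2(\rho,\rho')^2}{2\tau}.
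\end{equation}
It is the time integral of the inequality
$\frac12\frac{d^+}{dt}W_2(P_t\rho,\rho')^2\le D(\rho')-D(P_t\rho)$
\cite{DS}.

The second is the geometric Brascamp--Lieb inequality in entropy form
\cite{CC,BCLM}. Let $Z$ be a random $d\times n$ matrix with finite second
moment. If the matrices $v_j$ have orthonormal columns, $c_j\ge0$, and
$\sum_jc_jv_jv_j\T\preceq\kappa I_n$, then
\begin{equation}\label{gbl}
\textstyle\sum_jc_jD(Zv_j)\le\kappa D(Z).
\end{equation}
To recall the reason, run the Ornstein--Uhlenbeck process from $Z$. The
relative score of $Z_tv_j$ is a conditional expectation of the relative score
of $Z_t$ multiplied by $v_j$. So the inequality holds for Fisher information,
and one integrates over $t$.

Let $\Sigma$ maximize $\varphi$. Draw $m=\lfloor d^{1/3}\rfloor$ independent
frames $u_1,\dots,u_m$ from $\mu$, and fix them for the moment. Put
$n=\lfloor\beta p\rfloor+mp$. Choose a $d\times n$ matrix $U$ with
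orthonormal columns whose span contains the range of $I-\Sigma$ and the
columns of every $u_j$. Write $\hat u_j=U\T u_j$. Let $G$ be a standard
Gaussian $d\times n$ matrix, independent of $O\sim\nu$, and set
\[
R=(G\T G)^{1/2},\qquad Z=OUR .
\]
If $O$ were uniform, $Z$ would be standard Gaussian. Hence $D(Z)\le D(\nu)$.
Also $\E Z\T Z=dI_n$, whatever $\nu$ is.

Let $Y_j\in\V$ be the polar factor of $Z\hat u_j$, which is the frame nearest
to $Z\hat u_j/\sqrt d$. The polar factor of a standard Gaussian matrix is
uniform, so $D(Y_j)\le D(Z\hat u_j)$. Moreover,
\[
\|Y_j-Ou_j\|\le2\|(R/\sqrt d-I_n)\hat u_j\|\le2\|(R^2/d-I_n)\hat u_j\| ,
\]
and the mean square of the last expression is $4p(n+1)/d$. Geodesic distance
in $\V$ is at most $C$ times Frobenius distance, because any two frames lie
in an isometric copy of the compact connected manifold of $p$-frames in
$\R^{2p}$. So Eq. (\ref{evi}) gives
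\begin{equation}\label{togauss}
D(P_\tau\nu_{u_j})\le D(Z\hat u_j)+Cd^{5/6}.
\end{equation}

For a positive definite matrix $K$ put
$\psi(K)=\log\det K+\tr(K^{-1}-I)\ge0$. If a random matrix $W$ has $d$ rows
and $\E W\T W=dI$, a change of variables gives
$D(WK^{-1/2})=D(W)+\frac d2\psi(K)$. The span of $U$ is invariant under
$\Sigma$, and $\Sigma$ is the identity on its orthogonal complement. Hence
$\psi(U\T\Sigma U)=\psi(\Sigma)$, the matrices $v_j=U\T v_{u_j}$ have
orthonormal columns, and $Z'=Z(U\T\Sigma U)^{-1/2}$ satisfies
$Z'v_j=Z\hat u_j\Sigma_{u_j}^{-1/2}$. By Eq. (\ref{kkt}),
\[
\frac\beta m\sum_jv_jv_j\T\preceq(1+\delta)I_n,\qquad
\delta=\beta\,\Big\|\frac1m\sum_jv_{u_j}v_{u_j}\T-\int v_uv_u\T d\mu\Big\| .
\]
Applying Eq. (\ref{gbl}) to $Z'$, we find
\[
\frac\beta m\sum_j\left[D(Z\hat u_j)+\frac d2\psi(\Sigma_{u_j})\right]
\le(1+\delta)\left[D(\nu)+\frac d2\psi(\Sigma)\right].
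\]

Insert Eq. (\ref{togauss}) and average over the sample. By independence
$\E\delta\le\beta\sqrt{p/m}$. By Eq. (\ref{detbound}) and the rank bound,
$\psi(\Sigma)\le\beta p\,e^{2\beta B}$. Finally, the trace identity in
Eq. (\ref{kkt}) gives
\[
\psi(\Sigma)-\beta\int\psi(\Sigma_u)\,d\mu=\varphi(\Sigma)=\Phi_\beta(\mu).
\]
The lemma follows.
\end{proof}

\subsection{The solution}

Given the data, let $\Sigma$ solve Eq. (\ref{selfcon}) for $\mu=\mu_X$, and
write
\[
I-\Sigma=\sum_{i=1}^ks_ie_ie_i\T,\qquad k=\lfloor\beta p\rfloor,
\]
with orthonormal $e_i$ and $0\le s_i<1$, all chosen measurably. The
{\em Gaussian summary} consists of the $k$ vectors
\begin{equation}\label{encoder}
T_i=\sqrt{ds_i}\;e_i+\sqrt{1-s_i}\;\xi_i ,
\end{equation}
where the $\xi_i$ are independent standard Gaussian vectors in $\R^d$.

\begin{theorem}\label{main}
Fix $p$ and $\beta$. For every sequence of rotation invariant problems
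satisfying Eq. (\ref{UI}),
\[
V_\beta(X;Y)=\frac d2\,\E\,\Phi_\beta(\mu_X)+o(d),
\]
and the Gaussian summary attains this value up to $o(d)$. If $D(\mu_X)/d$ is
uniformly bounded, the errors are $O(d/\log d)$.
\end{theorem}

\begin{proof}
We first evaluate the Gaussian summary. Its rate is at most the mean relative
entropy of its conditional law from the standard Gaussian law, so
\[
I(T;X)\le-\frac d2\,\E\log\det\Sigma .
\]
Let $P$ project on the span of the $T_i$, and put $S=I-\Sigma$. The columns
of
\[
\hat Y=\sum_i\sqrt{s_i/d}\;T_ie_i\T Y
=SY+\sum_i\sqrt{s_i(1-s_i)/d}\;\xi_ie_i\T Y
\]
lie in this span, so $Y\T(I-P)Y\preceq(Y-\hat Y)\T(Y-\hat Y)$. The average of
the right side over the noise is
\[
Y\T(I-S)^2Y+Y\T(S-S^2)Y=\Sigma_Y .
\]
Apply Lemma \ref{subspace} to the law of $Y$ given $T$. Since $Y$ is uniform
and $\log\det$ is concave,
\[
I(T;Y)\ge-\frac{d-k-p}{2}\,\E\log\det\Sigma_Y-\frac{kp}2\log4d .
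\]
By Eq. (\ref{detbound}), $-\log\det\Sigma_Y\le2\beta p\,b(\mu_X)$, and this
has bounded mean. So the Gaussian summary earns at least
$\frac d2\E\,\Phi_\beta(\mu_X)-O(\log d)$.

For the converse, consider the orbit problem of a fixed $\mu$. Here
$I(T;Ou)\le I(O;Ou)=D(\mu)$. It follows that $v_\beta(\mu)\le\beta D(\mu)$,
and that only summaries with $I(T;O)\le\beta D(\mu)$ matter. Let $\nu$ be the
law of $O$ given such a summary. Then $I(T;O)=\E D(\nu)$, and by convexity
$I(T;Ou)\le\E\int D(\nu_u)d\mu$. If $b(\mu)\le B$, Lemmas \ref{fine} and
\ref{coarse} give
\[
v_\beta(\mu)\le\frac d2\,\Phi_\beta(\mu)+\frac{Cd}{\log d}.
\]
The group has one orbit in $\V$, so by Lemma \ref{orbit}
\[
V_\beta(X;Y)\le\frac d2\,\E\,\Phi_\beta(\mu_X)+\frac{Cd}{\log d}
+\beta\,\E\left[D(\mu_X)\,;\ b(\mu_X)>B\right].
\]
Divide by $d$, let $d\to\infty$, and then let $B\to\infty$ using
Eq. (\ref{UI}).
\end{proof}

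\noindent{\bf Comments:}
\begin{enumerate}
\item
The competing summaries are arbitrary. They may store examples, hash the
data, or run for unlimited time. The Gaussian form of the optimum is a
consequence of the symmetry, and was not assumed of the data or of the
encoder.
\item
The multiplier $\beta$ bounds the size of the optimal model: at most
$\beta p$ vectors are ever needed. By Eq. (\ref{selfcon}), $\Sigma=I$ is
optimal exactly when $\beta\lambda_1\le1$, where $\lambda_1$ is the top
eigenvalue of $\E[YY\T|X]$. Thus the second moment of the posterior decides
when learning begins.
\end{enumerate}

\section{Relevance under permutations:\\ Clustering the coordinates}

One row of a random permutation matrix picks a random coordinate. For a law
$\mu$ on $\A^d$ we therefore define the {\em coordinate problem} as follows.
Its signal is an index $J$, uniform on $\{1,\dots,d\}$. Its relevance
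variable is $(u,u_J)$, with $u\sim\mu$ independent of $J$. A summary is a
random label $L$ attached to the index, and the value is
\begin{equation}
\Psi_\beta(\mu)=\sup_{L}\,\left[\beta I(L;u_J|u)-I(L;J)\right].
\end{equation}
The signal in this bottleneck takes only $d$ values, however large the data
set was.

For a law $\rho$ on the indices, let $\rho_u$ be the law of $u_j$ when
$j\sim\rho$, and put $h(\rho)=\int H(\rho_u)d\mu(u)$. Let $h_0$ be the value
of $h$ at the uniform law. Describing a label by its posterior, we have
\begin{equation}\label{envelope}
\Psi_\beta(\mu)=\sup\ \E\left[\beta h_0-\beta h(\rho)-D(\rho)\right],
\end{equation}
where the supremum is over random $\rho$ with uniform mean. Only those with
$\E D(\rho)\le\beta\log|\A|$ matter.

Let $\omega$ be an increasing concave modulus of continuity, in Euclidean
distance, for the entropy of laws on $\A$. Given a partition of the indices
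into classes, let $\bar\rho$ be $\rho$ averaged within each class. The next
lemma is a weak regularity lemma in the sense of \cite{FK}.

\begin{lemma}\label{regular}
For every $\epsilon>0$ there is $K=K(\epsilon)$ with the following property.
For every $d$ and $\mu$ the indices can be divided into at most $K$ classes
so that, for all $\rho$,
\[
|h(\rho)-h(\bar\rho)|\le\omega\big(\epsilon(1+D(\rho))\big).
\]
\end{lemma}

\begin{proof}
Let $x_j(u)\in\R^\A$ be the indicator vector of the letter $u_j$. Then $x_j$
is a unit vector in $L^2(\mu;\R^\A)$, and $\rho_u=\sum_j\rho_jx_j(u)$. Fix
$\eta>0$. Let $P$ project on the eigenvectors of
$\frac1d\sum_jx_j\otimes x_j$ with eigenvalue above $\eta^2$. There are at
most $\eta^{-2}$ of them. We can therefore divide the indices into a number
of classes bounded in terms of $\eta$, so that the points $Px_j$ in each
class have diameter at most $\eta$.

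Let $y_j$ be $x_j$ minus the mean of its class. These vectors have average
zero and norm at most $2$. For a unit vector $e$, splitting $e=Pe+(I-P)e$
shows that $\frac1d\sum_j\langle y_j,e\rangle^2\le4\eta^2$. By
Eq. (\ref{gibbs}) and Taylor's formula,
\[
\frac1\epsilon\sum_j\rho_j\langle y_j,e\rangle
\le D(\rho)+2\eta^2\epsilon^{-2}e^{2/\epsilon}.
\]
Choose $\eta$ so that the last term is at most $1$. Then
$\sum_j(\rho_j-\bar\rho_j)x_j=\sum_j\rho_jy_j$ has norm at most
$\epsilon(1+D(\rho))$. Jensen's inequality for $\omega$ finishes the proof.
\end{proof}

\begin{theorem}\label{perm}
Fix $\A$ and $\beta$. Uniformly over all permutation invariant problems,
\[
V_\beta(X;Y)=d\;\E\,\Psi_\beta(\mu_X)+o(d).
\]
This value is attained, up to $o(d)$, by giving the $d$ coordinates labels
that are independent given the data.

Suppose in addition that the posterior marginals $\mu_i$ and $\mu_{ij}$
satisfy
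\[
\frac1{d^2}\sum_{i,j}\E\|\mu_{ij}-\mu_i\otimes\mu_j\|_1\to0 .
\]
Then $\Psi_\beta(\mu_X)$ may be replaced by the bottleneck value of the table
$p(j,y)=\mu_j(y)/d$.
\end{theorem}

\begin{proof}
Fix $\epsilon$, take the classes of Lemma \ref{regular}, and put
$\gamma=\omega(\epsilon(2+\beta\log|\A|))$. We use the usual bounds on the
number and size of type classes \cite{CT}. The $O(\log d)$ terms depend only
on $\A$, $\beta$ and $K$.

For the upper bound consider the orbit problem of $\mu$, with a uniform
permutation $\pi$ and $Y_i=u_{\pi(i)}$. We may assume that
$I(T;\pi)\le\beta d\log|\A|$. Let $\rho^i$ be the law of $\pi(i)$ given $T$
and the earlier values $\pi_{<i}$. Then
\[
\sum_i\E D(\rho^i)=d\log d-\log d!+I(T;\pi)\le d\,(1+\beta\log|\A|).
\]
By the chain rule, Lemma \ref{regular} and the concavity of $\omega$,
\[
H(Y|T)\ge\sum_iH(Y_i|T,\pi_{<i},u)=\sum_i\E h(\rho^i)
\ge\sum_i\E h(\bar\rho^{\,i})-\gamma d .
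\]
Describing $Y$ by its type and its place in the type class gives
$H(Y)\le dh_0+O(\log d)$.

Let $c_i$ be the class of $\pi(i)$. The string $c$ is uniform on a type
class, so
\[
\sum_iI(c_i;\pi_{<i})=\sum_iI(c_i;c_{<i})=dH(c_1)-H(c)=O(\log d).
\]
Since $I(c_i;T|\pi_{<i})\le I(\pi(i);T|\pi_{<i})$, it follows that
\[
\sum_i\E D(\bar\rho^{\,i})=\sum_iI(c_i;T,\pi_{<i})\le I(T;\pi)+O(\log d).
\]
Each $\bar\rho^{\,i}$ has uniform mean, so it is admissible in
Eq. (\ref{envelope}). Summing over $i$ gives
$v_\beta(\mu)\le d\Psi_\beta(\mu)+\beta\gamma d+O(\log d)$. There are at most
$(d+1)^{|\A|}$ orbits, so Lemma \ref{orbit} carries this bound over to
$V_\beta(X;Y)$.

For the lower bound, replace $\rho$ by $\bar\rho$ in Eq. (\ref{envelope}).
This keeps the mean, does not increase $D$, and loses at most $\beta\gamma$.
The laws $\bar\rho$ lie in a simplex of dimension less than $K$. By
Carath\'eodory's theorem there is thus a rule $p(l|j)$ with $K+1$ labels and
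value at least $\Psi_\beta(\mu_X)-\beta\gamma$, and we choose one measurably
in $X$. Let $T=(L_1,\dots,L_d)$, with the $L_j\sim p(\cdot|j)$ independent.

Given $X$, the mean type of $T$ is the law of $L$. Given $X$ and $Y=u$, the
mean joint type of $(T,Y)$ is the law of $(L,u_J)$. Counting strings of a
given type, and using the concavity of entropy and of conditional entropy, we
get
\[
H(T)\le d\,\E H(L)+O(\log d),\qquad
H(Y|T)\le d\,\E H(u_J|L,u)+O(\log d).
\]
The expectations are over $X$. Also $H(T|X)=d\,\E H(L|J)$. By invariance $Y$
is uniform given its type, so $H(Y)\ge d\,\E H(u_J|u)-O(\log d)$. Hence $T$
earns at least $d\,\E\Psi_\beta(\mu_X)-\beta\gamma d-O(\log d)$. Letting
$\epsilon\to0$ slowly with $d$ proves the first part.

For the second part, put
$c_{ij}=\sum_{y}[\mu_{ij}(y,y)-\mu_i(y)\mu_j(y)]\in[-1,1]$. The variance of
the vector $\rho_u$ under $u\sim\mu$ is $\sum_{i,j}\rho_i\rho_jc_{ij}$.
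Applying Eq. (\ref{gibbs}) to $\rho\otimes\rho$ bounds it, for every
$\lambda>0$, by
\[
\frac1\lambda\Big[2D(\rho)+e^\lambda\,\frac1{d^2}\sum_{i,j}|c_{ij}|\Big].
\]
Let $d\to\infty$ and then $\lambda\to\infty$. By continuity of entropy,
$I(L;u_J|u)-I(L;u_J)$ tends to zero in probability, uniformly over labels
with $I(L;J)\le\beta\log|\A|$. The pair $(J,u_J)$ has the law $p(j,y)$, and
all values are bounded, so the claim follows.
\end{proof}

For independent copies of a small problem this returns, to leading order, the
classical formula of \cite{WW,AK}. The theorem shows that independence can be
replaced by exchangeability. Under the extra hypothesis it also gives a
recipe: compute the posterior marginals, and cluster them as words are
clustered by their contexts in \cite{PTL}. No description of the correlations
is worth its cost.

\section{The shape of the information curve}

The formula of Theorem \ref{main} becomes explicit when the rule is a single
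direction and the overlap concentrates. Let $Y'$ be a second sample from the
posterior, independent of $Y$ given $X$. Define the information curve by
\[
{\cal I}_d(r)=\frac1d\sup\{I(T;Y): I(T;X)\le rd\}.
\]

\begin{theorem}\label{curve}
In the setting of Theorem \ref{main}, let $p=1$ and suppose that
$|Y\cdot Y'|\to q$ in probability. Then $q<1$, and for every $r\ge0$
\begin{equation}\label{universal}
{\cal I}_d(r)\to{\cal I}(r)=-\tfrac12\log\left(1-q+qe^{-2r}\right).
\end{equation}
The limit is attained by one vector of the form (\ref{encoder}), with
$s_1=1-e^{-2r}$ and $e_1$ a top eigenvector of $Q=\E[YY\T|X]$.
\end{theorem}

\begin{proof}
Let $\eta^2$ be the variance of $(Y\cdot Y')^2$ given $X$. In probability,
$\eta\to0$ and $\tr Q^2\to q^2$. The squared Hilbert--Schmidt norm of the
covariance operator of $uu\T$ under $\mu_X$ is the mean square of
$\tr[(uu\T-Q)(u'{u'}\T-Q)]$, for independent $u,u'\sim\mu_X$. This expression
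is the kernel $(u\cdot u')^2$ centered in each argument, so its mean square
is at most $\eta^2$. Thus for every symmetric $A$,
\begin{equation}\label{var}
\operatorname{Var}_{\mu_X}(u\T Au)\le\eta\,\|A\|^2 .
\end{equation}

Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $Q$, and let $x,y$ be
the corresponding coordinates of $u\sim\mu_X$. The product $xy$ has mean
zero, so Eq. (\ref{var}) gives
\[
\lambda_1\lambda_2=\operatorname{Var}(xy)-\operatorname{Cov}(x^2,y^2)
\le2\eta .
\]
Hence $\lambda_2\to0$. As
$\lambda_1^2\le\tr Q^2\le\lambda_1^2+\lambda_2$, also $\lambda_1\to q$. By
Eq. (\ref{bdef}) and Jensen's inequality, $-\log(1-\lambda_1)\le b(\mu_X)$.
The right side has bounded mean, so $q<1$.

Consider $\Sigma=I-S$ with $-\log\det\Sigma$ bounded by a constant. Then
$\|S\|\le\tr S$ is bounded, and $\Sigma_u$ is bounded away from zero. By
Eq. (\ref{var}), $u\T Su=q\,e_1\T Se_1+o(1)$ in $L^2(\mu_X)$, uniformly in
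such $S$. So
\[
\varphi(\Sigma)=\log\det(I-S)-\beta\log(1-q\,e_1\T Se_1)+o(1).
\]
For a given value $s$ of $e_1\T Se_1$, the determinant is largest at
$S=se_1e_1\T$. By Eq. (\ref{detbound}) only such bounded $\Sigma$ matter,
outside an event of small probability. Since $\Phi_\beta\le\beta b$ is
uniformly integrable, Theorem \ref{main} gives
\[
\frac{V_\beta}{d}\to\frac12\max_{0\le s<1}\left[\log(1-s)-\beta\log(1-qs)\right]
=\max_{r\ge0}\left[\beta{\cal I}(r)-r\right].
\]

The function ${\cal I}$ is concave. If $q>0$ its slope lies in $(0,1)$, and
we take $\beta=1/{\cal I}'(r)$ in the inequality
$\beta{\cal I}_d(r)-r\le V_\beta/d$. If $q=0$ we let $\beta\to\infty$. In
both cases $\limsup{\cal I}_d(r)\le{\cal I}(r)$. Finally, the evaluation of
the Gaussian summary in the proof of Theorem \ref{main} applies to
$S=s_1e_1e_1\T$. It gives $I(T;X)\le rd$ and $I(T;Y)\ge d\,{\cal I}(r)-o(d)$.
\end{proof}

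\noindent{\bf Comments:}
\begin{enumerate}
\item
Equation (\ref{universal}) is the curve of a scalar Gaussian pair with
squared correlation $q$ \cite{CGTW}. The nonlinearity, the noise and the
number of examples enter only through this one number.
\item
The theorem gives the exact amount of memorization needed for a given
accuracy. Memorization is measured in \cite{BBFST,FKL} by
$I(T;X|Y)=I(T;X)-I(T;Y)$. Suppose a learner outputs a unit vector $T$ with
$\E(T\cdot Y)^2\ge m-o(1)$, where $0<m<q$. Lemma \ref{subspace} gives
$I(T;Y)\ge-\frac d2\log(1-m)-o(d)$. Since $I(X;Y)=O(d)$ and $r-{\cal I}(r)$
is increasing, it follows that
\[
I(T;X|Y)\ge\frac d2\log\frac{q(1-m)}{q-m}-o(d).
\]
The direction of the Gaussian summary with $s_1=m/q$ attains this bound.
\item
Consider the perceptron with $N=\alpha d$ Gaussian inputs and labels
$\operatorname{sign}(Y\cdot x_i)$. Let $H(q)$ be the conditional entropy of
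$\operatorname{sign}(\sqrt q\,\xi+\sqrt{1-q}\,\xi')$ given $\xi$, for
independent standard Gaussians $\xi,\xi'$. Theorems 1 and 2 of \cite{BKMMZ}
apply with Gaussian weights, whose direction is our $Y$. They confirm the
replica prediction \cite{GT,OH} that
\[
\frac{I(X;Y)}d\to\min_{0\le q<1}
\left[-\tfrac12\log(1-q)-\tfrac12q+\alpha H(q)\right],
\]
and that, for almost every $\alpha$, the overlap $|Y\cdot Y'|$ tends in
probability to the unique minimizer $q$. So Theorem \ref{curve} applies. The
first term of this formula is ${\cal I}(\infty)$, the information that
summaries of size $O(d)$ can reach. The rest, $\alpha H(q)-q/2$, is in the
data but out of their reach.

Near $q=0$ we have $H(q)=\log2-q/\pi+O(q^2)$, so $q\sim2\alpha/\pi$ for small
$\alpha$. The reachable fraction then tends to $1/(\pi\log2)$, about $46\%$.
Near $q=1$, $H(q)$ is asymptotically proportional to $\sqrt{1-q}$, so
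$\alpha H(q)\to1$ for large $\alpha$. The unreachable part then tends to half
a nat per weight.
\end{enumerate}

\subsection*{Further work}

Our results hold at fixed $\beta$ and $p$, and we have not tried to optimize
the rate of convergence. The relevant information beyond ${\cal I}(\infty)$
must be recovered at rates larger than any multiple of $d$. For the
perceptron we expect a second rise of the curve at rates of order $d^2$,
where the examples themselves can be stored, but we have not proved this.
Networks whose width grows with $d$ remain open. So does the bottleneck in
which the relevance variable is a second data set rather than the rule.

\end{document}
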